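\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\define}{\triangleq}
\newcommand{\mE}{\mathsf{E}} \newcommand{\mG}{\mathsf{G}} \newcommand{\mH}{\mathsf{H}}
\newcommand{\mI}{\mathsf{I}} \newcommand{\mK}{\mathsf{K}} \newcommand{\mP}{\mathsf{P}}
\newcommand{\mQ}{\mathsf{Q}} \newcommand{\mU}{\mathsf{U}} \newcommand{\mX}{\mathsf{X}}
\newcommand{\mY}{\mathsf{Y}}
\newcommand{\rA}{\mathbb{A}} \newcommand{\rH}{\mathbb{H}} \newcommand{\rS}{\mathbb{S}}
\newcommand{\rW}{\mathbb{W}} \newcommand{\rY}{\mathbb{Y}}
\newcommand{\setQ}{\mathcal{Q}} \newcommand{\setU}{\mathcal{U}}
\newcommand{\tx}{\mathrm{tx}} \newcommand{\rx}{\mathrm{rx}} \newcommand{\rt}{\mathrm{rt}}
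\newcommand{\no}{\mathrm{no}} \newcommand{\iso}{\mathrm{iso}}

\begin{document}

\title{Quasi-Static Multiple-Antenna Channels with Smooth Fading Densities:
A Short Proof of Zero Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the zero-dispersion theorem of Yang, Durisi, Koch, and Polyanskiy for quasi-static multiple-input multiple-output (MIMO) fading channels with a per-codeword power constraint.
The theorem states that the maximal achievable rate at blocklength $n$ and fixed error probability lies within $\bigO(\log(n)/n)$ of the outage capacity, with or without channel state information (CSI) at either terminal.
It requires that the outage probability grow at least linearly at the outage capacity.
It also requires a continuously differentiable density: that of the channel eigenvalues if the transmitter has CSI, and that of the channel matrix, subject to a decay condition, if it does not.
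The proof rests on the fade margin, the factor by which the signal-to-noise ratio exceeds the value at which outage begins.
Two matrix inequalities, one for achievability and one for the converse, reduce the effect of the noise to a random shift of the outage threshold, whose mean and mean square are $\bigO(1/n)$.
A Taylor expansion in one variable then completes the argument.
The same proof covers all four CSI scenarios, its assumptions are implied by the original ones, and it uses no central-limit theorem, no perturbation analysis of water-filling, and no differential geometry.
\end{abstract}

\section{Introduction}

Suppose that a packet must be delivered in less than the coherence time of a wireless channel.
The whole codeword then sees one random channel realization, and the fading is called \emph{quasi-static}.
The classical figure of merit in this setting is the \emph{outage capacity}~\cite{ozarow}.
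With one antenna at each end, channel gain $H$, and signal-to-noise ratio (SNR) $\rho$, it is the largest rate $C_\epsilon$ at which the outage probability
\begin{equation}
F(R)=\prob\big[\log(1+\rho|H|^2)<R\big]
\end{equation}
does not exceed the tolerated error probability $\epsilon$.

This definition neglects the fluctuations of the noise, which at blocklength $n$ move the supportable rate by an amount of order $1/\sqrt n$.
One might therefore expect a gap of the same order between $C_\epsilon$ and the maximal achievable rate $R^*(n,\epsilon)$.
Yang, Durisi, Koch, and Polyanskiy~\cite{ydkp} proved that the gap is much smaller.
Under a per-codeword power constraint, if the fading density is sufficiently regular and the outage probability grows at least linearly at $C_\epsilon$, then
\begin{equation}\label{eq:main}
R^*(n,\epsilon)=C_\epsilon+\bigO\Big(\frac{\log n}{n}\Big)
\end{equation}
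for any number of antennas, and with or without channel state information (CSI) at the transmitter (CSIT) or at the receiver (CSIR).
The reason is that favorable and unfavorable noise fluctuations cancel to first order when averaged over the fading.
The proof in~\cite{ydkp}, together with the nonasymptotic bounds on which it builds, occupies ten appendices.
Our purpose is to give a short one.

\paragraph*{Previous results}
For many nonfading channels, the gap to capacity has a term proportional to $\sqrt{V/n}$, where $V$ is the \emph{dispersion}~\cite{strassen,ppv}.
Thus,~\eqref{eq:main} says that the dispersion is zero.
The expansion was first obtained for single-input multiple-output (SIMO) channels whose gain has a twice continuously differentiable probability density function (pdf)~\cite{simo}; see also the exposition in~\cite[Sec.~5.5]{tan} and the related bounds in~\cite{molavian}.
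The multiple-input multiple-output (MIMO) case is treated in~\cite{ydkp} by several separate arguments.
Both converses start from a Cram\'er--Esseen refinement of the central-limit theorem.
With CSIT, this is followed by a perturbation analysis of the optimal power allocation and by a case distinction on the number of active eigenmodes~\cite[App.~IV]{ydkp}.
Without CSIT, it is followed by uniform density estimates based on the coarea formula and Stokes' theorem~\cite[App.~VIII]{ydkp},~\cite{stokes}.
Achievability requires a further argument, which removes the noise from one eigenmode at a time~\cite[App.~V]{ydkp}.
The recent extension to covert communication~\cite{liu} also follows the Cram\'er--Esseen route.

\paragraph*{Contributions}
We prove one achievability bound and one converse bound, and deduce from them all four zero-dispersion statements of~\cite{ydkp}, namely its Theorems~3, 9, 10, and~11.
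In each case we keep the growth condition on the outage probability.
\begin{itemize}
\item With CSIT (Theorem~\ref{thm:csit}), it suffices that the channel eigenvalues have a continuously differentiable pdf. The moment condition of~\cite[Th.~3]{ydkp} is not needed.
\item Without CSIT (Theorem~\ref{thm:nocsit}), it suffices that the channel matrix have a continuously differentiable pdf satisfying the decay condition~\eqref{eq:decay}. This is weaker than what~\cite[Th.~9]{ydkp} assumes.
\item For isotropic codewords and for SIMO channels (Theorem~\ref{thm:iso}), the condition on the eigenvalues again suffices.
\end{itemize}
Our bounds contain unspecified constants, so they do not replace those of~\cite{ydkp} for numerical work.

\paragraph*{Proof techniques}
We write the channel matrix as $\sqrt s\,\mH_0$, where $\mH_0$ lies on the boundary of the outage region, so that outage is the event $\{s<1\}$.
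We then compare the received signal with the output covariance of the boundary channel $\mH_0$, which does not depend on $s$.
Two inequalities,~\eqref{eq:key-ach} and~\eqref{eq:key-conv}, valid for every noise realization, bound the error probability from above and from below in terms of events of the form $\{s<1+T\}$.
Here $T$ is independent of $s$ given $\mH_0$, and its mean and mean square are $\bigO(1/n)$.
Integration along rays shows that such a shift changes the outage probability by $\bigO(1/n)$.
To our knowledge, this reduction is new.

The other ingredients are known, and we prove each in the form needed.
The angle decoder and the estimate of its false-alarm probability are those of~\cite{ydkp}, with roots in~\cite{shannon,wilks}.
Also from~\cite{ydkp} are the codeword-dependent Gaussian auxiliary channel and the idea of removing a zero-mean perturbation by a Taylor expansion (\cite[Lem.~17]{ydkp}; see also~\cite[Lem.~4]{simo}).
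The change of measure in the converse is that of~\cite{verduhan,ppv}, combined with an envelope bound of the kind used in universal source coding~\cite{shtarkov}.
Offsetting a linear gain in the fluctuation by a quadratic loss in mutual information goes back to~\cite{strassen,ppv}.
The identity~\eqref{eq:square} is Bayes' rule for a Gaussian channel, and its use to bound a determinant resembles the weighted mean-square-error representation of the log-determinant in~\cite{wmmse}.

\paragraph*{Notation}
Matrices such as $\mH$ are deterministic and matrices such as $\rH$ are random.
We write $\mH^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mI$ for an identity matrix, and $\preceq$ for the positive semidefinite order.
The orthogonal projection onto the complement of the column space of $\mY$ is $\Pi^\perp_{\mY}$.
We set $\mathbb{R}^k_{\ge}\define\{\bm x\in\mathbb{R}^k: x_1\ge\dots\ge x_k\ge0\}$.
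Logarithms are natural.

\section{System Model}

The channel has $t$ transmit and $r$ receive antennas. Over $n$ uses, it maps $\mX\in\mathbb{C}^{n\times t}$ to
\begin{equation}\label{eq:channel}
\rY=\mX\rH+\rW .
\end{equation}
The fading matrix $\rH\in\mathbb{C}^{t\times r}$ and the noise $\rW\in\mathbb{C}^{n\times r}$ are independent of each other and of the message $J$.
The entries $W_{li}$ of $\rW$ are independent $\mathcal{CN}(0,1)$ variables.
We fix $\rho>0$ and $\epsilon\in(0,1)$.

\begin{dfn}
An $(n,M,\epsilon)_{\rt}$ code has
\begin{enumerate}
\item an encoder that assigns to each message $j\in\{1,\dots,M\}$ and each $\mH$ a codeword $\mX_j(\mH)$ with $\|\mX_j(\mH)\|^2\le n\rho$;
\item a decoder $g$ such that $\prob[g(\rY,\rH)\ne j\mid J=j]\le\epsilon$ for every $j$.
\end{enumerate}
We replace the subscript $\rt$ by $\tx$ if the decoder ignores $\rH$, by $\rx$ if the encoder ignores $\rH$, and by $\no$ if both do.
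\end{dfn}

For $l\in\{\no,\tx,\rx,\rt\}$, let $R_l^*(n,\epsilon)$ be the supremum of $(\log M)/n$ over all $(n,M,\epsilon)_l$ codes. Clearly,
\begin{equation}\label{eq:order}
R^*_{\no}\le R^*_{\tx}\le R^*_{\rt},\qquad R^*_{\no}\le R^*_{\rx}\le R^*_{\rt}.
\end{equation}
We write $R^*_{\no,\iso}$ and $R^*_{\rx,\iso}$ when all codewords are required to be \emph{isotropic}, that is, to satisfy $\mX^\dagger\mX=(n\rho/t)\mI$.

\section{Asymptotic Results and Preview}\label{sec:preview}

Let $\setU\define\{\mQ\in\mathbb{C}^{t\times t}:\mQ\succeq0,\ \tr\mQ\le\rho\}$.
By a \emph{covariance set} $\setQ$ we mean either $\setU$ or a one-element subset of $\setU$; in both cases $\setQ$ is compact and convex.
Define
\begin{equation}
C_{\setQ}(\mH)\define\max_{\mQ\in\setQ}\log\det(\mI+\mH^\dagger\mQ\mH),\qquad
F_{\setQ}(R)\define\prob[C_{\setQ}(\rH)<R].
\end{equation}
The outage probabilities with CSIT, without CSIT, and with isotropic codewords are~\cite{telatar,ydkp}
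\begin{equation}
F_{\tx}\define F_{\setU},\qquad F_{\no}\define\inf_{\mQ\in\setU}F_{\{\mQ\}},\qquad F_{\iso}\define F_{\{(\rho/t)\mI\}} .
\end{equation}
For $l\in\{\tx,\no,\iso\}$, the outage capacity is $C^l_\epsilon\define\sup\{R:F_l(R)\le\epsilon\}$.
We call it a \emph{point of growth} if
\begin{equation}\label{eq:growth}
\liminf_{\delta\to0}\frac{F_l(C^l_\epsilon+\delta)-F_l(C^l_\epsilon)}{\delta}>0
\end{equation}
where $\delta$ takes both signs. This holds in particular if $F_l'(C_\epsilon^l)>0$.

We shall assume one of two conditions on the fading.
\begin{itemize}
\item \emph{Condition A:} The rank of $\rH$ almost surely equals a constant $k\ge1$, and the ordered nonzero eigenvalues of $\rH^\dagger\rH$ have a joint pdf that is continuously differentiable on $\mathbb{R}^k_{\ge}\setminus\{\bm 0\}$.\footnote{Continuous differentiability is meant up to the boundary of the cone. This is also its meaning in~\cite{ydkp}, where it is used to conclude that the pdf and its partial derivatives are bounded on bounded sets~\cite[App.~V-A]{ydkp}.}
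\item \emph{Condition B:} The matrix $\rH$ has a continuously differentiable pdf $f_{\rH}$ on $\mathbb{C}^{t\times r}\cong\mathbb{R}^{2tr}$, and
\begin{equation}\label{eq:decay}
\sup_{\mH}\ \|\mH\|^{2tr}\big(f_{\rH}(\mH)+\|\mH\|\,\|\nabla f_{\rH}(\mH)\|\big)<\infty .
\end{equation}
\end{itemize}
Under Condition~A, we call the two sets $\setU$ and $\{(\rho/t)\mI\}$ \emph{admissible}.
Under Condition~B, we call every covariance set admissible.

From now on, $n>t+r$, and $R$ belongs to an arbitrary but fixed compact interval $\mathcal I\subset(0,\infty)$.
The letter $c$ denotes a positive constant that may change from line to line.
It depends only on $t$, $r$, $\rho$, $\mathcal I$, and the law of $\rH$.
In particular, it does not depend on $\setQ$, $R$, $n$, $M$, or the realization of $\rH$.

If $C_{\setQ}(\mH)>0$, then $a\mapsto C_{\setQ}(a\mH)$ is continuous and increases strictly from $0$ to $\infty$ on $[0,\infty)$.
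This permits the following definition.

\begin{dfn}\label{dfn:margin}
Fix $\setQ$ and $R$. If $C_{\setQ}(\mH)>0$, the \emph{fade margin} $s=s(\mH)>0$ is determined by
\begin{equation}
\mH=\sqrt s\,\mH_0,\qquad C_{\setQ}(\mH_0)=R .
\end{equation}
We let $\mQ_0=\mQ_0(\mH)$ attain $C_{\setQ}(\mH_0)$; it is the water-filling covariance of $\mH_0$ if $\setQ=\setU$, and the only element of $\setQ$ otherwise. We put
\begin{equation}
\mP_0=\mP_0(\mH)\define(\mI+\mH_0^\dagger\mQ_0\mH_0)^{-1}.
\end{equation}
If $C_{\setQ}(\mH)=0$, we put $s=0$ and $\mP_0=\mI$, and let $\mQ_0$ be a fixed element of $\setQ$.
\end{dfn}

By construction, for every $a>0$,
\begin{equation}\label{eq:scaling}
F_{\setQ}(R)=\prob[s(\rH)<1],\qquad s(a\mH)=a^2s(\mH),\qquad \mP_0(a\mH)=\mP_0(\mH).
\end{equation}
Let $p_1,\dots,p_r\in(0,1]$ be the eigenvalues of $\mP_0$, and define
\begin{equation}
\kappa\define\tr(\mI-\mP_0),\qquad \sigma(\mP)\define\sqrt{2\tr(\mP-\mP^2)}\quad\text{for }0\prec\mP\preceq\mI .
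\end{equation}
If $s>0$, then $\det\mP_0=e^{-R}$, so the smallest $p_i$ lies in $[e^{-R},e^{-R/r}]$. Hence,
\begin{equation}\label{eq:nondeg}
1/c\le\kappa\le c,\qquad 1/c\le\sigma(\mP_0)\le c\qquad\text{whenever } s>0 .
\end{equation}

Both of our bounds involve the same statistic.
Given $\rH=\mH$ and a codeword $\mX$ with $\mX^\dagger\mX=n\mQ$, let
\begin{align}
\Delta(\mP)&\define\frac1n\Big(\tr(\rY\mP\rY^\dagger)-\|\rW\|^2\Big)\notag\\
&=\tr(\mP\mH^\dagger\mQ\mH)+\frac2n\operatorname{Re}\tr(\mX\mH\mP\rW^\dagger)-\frac1n\tr\big((\mI-\mP)\rW^\dagger\rW\big).\label{eq:Delta}
\end{align}
Section~\ref{sec:csit} states the two bounds for admissible covariance sets and applies them to $\setU$.
Section~\ref{sec:nocsit} applies them to one-element sets.

\section{CSI Available at the Transmitter}\label{sec:csit}

\subsection{Achievability}

\subsubsection{Geometric Intuition}
Let $t=r=1$, and let the decoder accept a codeword if the squared sine of its angle with $\rY$ is at most $e^{-R}$.
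The distance from $\rY$ to the line spanned by the transmitted codeword is at most $\|\rW\|$.
That codeword is therefore accepted whenever $e^{-R}\|\rY\|^2\ge\|\rW\|^2$.
Since $\mP_0=e^{-R}$ in this case, the condition reads $\Delta(\mP_0)\ge0$.
By~\eqref{eq:Delta}, this is a quadratic inequality in $\sqrt s$, which can be solved exactly.
We shall see that $\Delta(\mP_0)\ge0$ remains sufficient for any number of antennas.

\subsubsection{The Achievability Bound}
For $\Phi\in\mathbb{C}^{n\times t}$ with $\Phi^\dagger\Phi=\mI$, let
\begin{equation}
\sin^2\{\Phi,\mY\}\define\det(\Phi^\dagger\Pi^\perp_{\mY}\Phi).
\end{equation}
Given matrices $\Phi_1,\dots,\Phi_M$ of this kind, the \emph{angle decoder} of~\cite{ydkp} outputs the first $j$ for which
\begin{equation}\label{eq:test}
\sin^2\{\Phi_j,\rY\}\le e^{-R}
\end{equation}
and outputs $1$ if there is none. It does not use CSIR.

\begin{thm}\label{thm:ach}
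Let $\setQ$ be admissible, $R\in\mathcal I$, and $n>t+r$.
For every $M$ there exist $\Phi_1,\dots,\Phi_M$ with orthonormal columns such that the codewords $\mX_j(\mH)=\sqrt n\,\Phi_j\mQ_0(\mH)^{1/2}$, used with the angle decoder, have maximal error probability at most
\begin{equation}\label{eq:ach}
F_{\setQ}(R)+\frac cn+c\,n^{rt}Me^{-nR}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

These codewords satisfy $\mX_j^\dagger\mX_j=n\mQ_0$, and hence the power constraint.

\subsection{Converse}
In the converse, both terminals know $\rH$.
We let the covariance set depend on the message, so that the result also applies in Section~\ref{sec:nocsit}.

\begin{thm}\label{thm:conv}
Let $\setQ_1,\dots,\setQ_M$ be admissible, $R\in\mathcal I$, and $n>t+r$.
If an $(n,M,\epsilon)_{\rt}$ code satisfies $\mX_j(\mH)^\dagger\mX_j(\mH)/n\in\setQ_j$ for all $j$ and $\mH$, then
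\begin{equation}\label{eq:conv}
\epsilon\ge\min_jF_{\setQ_j}(R)-\frac cn-c\,n^{r^2}\frac{e^{nR}}{M}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Asymptotic Analysis}

\begin{thm}\label{thm:csit}
Suppose that Condition~A or Condition~B holds and that $C^{\tx}_\epsilon$ is a point of growth.
Then both $R^*_{\tx}(n,\epsilon)$ and $R^*_{\rt}(n,\epsilon)$ equal $C^{\tx}_\epsilon+\bigO(\log(n)/n)$.
\end{thm}
\begin{IEEEproof}
Write $F=F_{\tx}$ and $C=C^{\tx}_\epsilon$.
Lemma~\ref{lem:cont} in Appendix~\ref{app:aux} gives $0<C<\infty$ and $F(C)=\epsilon$.
By~\eqref{eq:growth}, there is an $a>0$ such that, for all sufficiently small $\delta>0$,
\begin{equation}
F(C-\delta)\le\epsilon-a\delta,\qquad F(C+\delta)\ge\epsilon+a\delta .
\end{equation}
Take $\mathcal I=[C/2,2C]$ and let all covariance sets be $\setU$.
Fix a constant $c$ valid in both~\eqref{eq:ach} and~\eqref{eq:conv}, put $\delta=2c/(an)$, and let $n$ be large.
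For $R=C-\delta$ and $M=\lfloor e^{nR}/n^{rt+1}\rfloor$, the bound~\eqref{eq:ach} is at most $\epsilon$.
For $R=C+\delta$, the bound~\eqref{eq:conv} forces $M\le n^{r^2+1}e^{nR}$. Therefore,
\begin{equation}\label{eq:explicit}
C-\frac{(rt+1)\log n+\bigO(1)}{n}\le R^*_{\tx}(n,\epsilon)\le R^*_{\rt}(n,\epsilon)\le C+\frac{(r^2+1)\log n+\bigO(1)}{n}
\end{equation}
which proves the theorem.
\end{IEEEproof}

\begin{rem}
The second and third hypotheses of~\cite[Th.~3]{ydkp} imply Condition~A and~\eqref{eq:growth}, so Theorem~\ref{thm:csit} contains that result.
Its first hypothesis, $\Ex[\det(\mI+\rho\rH\rH^\dagger)]<\infty$, is not used.
For $\epsilon\ne1/2$, the $\epsilon$-dispersion is a constant multiple of $\limsup_{n}n(C_\epsilon-R^*(n,\epsilon))^2$~\cite[Def.~2]{ppv}.
It is thus zero here and in Theorems~\ref{thm:nocsit} and~\ref{thm:iso} below.
\end{rem}

\begin{rem}
We have not optimized the coefficients of $\log n$ in~\eqref{eq:explicit}, which do not affect~\eqref{eq:main}.
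A smaller converse coefficient can be extracted from the proofs in~\cite{ydkp}.
\end{rem}

\section{CSI Not Available at the Transmitter}\label{sec:nocsit}

\subsection{Achievability}
Assume Condition~B, and choose $\mQ\in\setU$ with $F_{\{\mQ\}}(R)\le F_{\no}(R)+1/n$.
For $\setQ=\{\mQ\}$, the codewords in Theorem~\ref{thm:ach} do not depend on $\rH$.
Since $c$ does not depend on $\mQ$, we obtain for every $M$ a code that uses no CSI and has maximal error probability at most
\begin{equation}\label{eq:ach-no}
F_{\no}(R)+\frac cn+c\,n^{rt}Me^{-nR}.
\end{equation}

\subsection{Converse}
Assume Condition~B again.
Given an $(n,M,\epsilon)_{\rx}$ code with codewords $\mX_1,\dots,\mX_M$, apply Theorem~\ref{thm:conv} with $\setQ_j=\{\mX_j^\dagger\mX_j/n\}$.
Because $F_{\setQ_j}\ge F_{\no}$ for every $j$,
\begin{equation}\label{eq:conv-no}
\epsilon\ge F_{\no}(R)-\frac cn-c\,n^{r^2}\frac{e^{nR}}{M}.
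\end{equation}

\subsection{Asymptotic Analysis}

\begin{thm}\label{thm:nocsit}
Suppose that Condition~B holds and that $C^{\no}_\epsilon$ is a point of growth.
Then both $R^*_{\no}(n,\epsilon)$ and $R^*_{\rx}(n,\epsilon)$ equal $C^{\no}_\epsilon+\bigO(\log(n)/n)$.
\end{thm}
\begin{IEEEproof}
The proof of Theorem~\ref{thm:csit} applies with $F=F_{\no}$ and $C=C^{\no}_\epsilon$, and with~\eqref{eq:ach-no} and~\eqref{eq:conv-no} in place of~\eqref{eq:ach} and~\eqref{eq:conv}.
\end{IEEEproof}

\begin{rem}
Besides~\eqref{eq:growth}, \cite[Th.~9]{ydkp} assumes that $f_{\rH}$ is infinitely differentiable and that, for some constant $a$,
\[
f_{\rH}(\mH)\le a\|\mH\|^{-2tr-\lfloor(r+1)^2/2\rfloor-1},\qquad \|\nabla f_{\rH}(\mH)\|\le a\|\mH\|^{-2tr-5}.
\]
These inequalities bound the expression in~\eqref{eq:decay} for $\|\mH\|\ge1$, and continuity bounds it for $\|\mH\|\le1$.
So Theorem~\ref{thm:nocsit} contains that result.
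\end{rem}

The next theorem contains~\cite[Ths.~10 and~11]{ydkp}.

\begin{thm}\label{thm:iso}
Suppose that Condition~A holds and that $C^{\iso}_\epsilon$ is a point of growth.
Then both $R^*_{\no,\iso}(n,\epsilon)$ and $R^*_{\rx,\iso}(n,\epsilon)$ equal $C^{\iso}_\epsilon+\bigO(\log(n)/n)$.
If moreover $t=1$, then the three outage capacities coincide, and $R^*_{\no}(n,\epsilon)$ and $R^*_{\rx}(n,\epsilon)$ have the same expansion.
\end{thm}
\begin{IEEEproof}
Repeat the proof of Theorem~\ref{thm:csit} with all covariance sets equal to $\{(\rho/t)\mI\}$.
The codewords of Theorem~\ref{thm:ach} are then isotropic and independent of $\rH$, and Theorem~\ref{thm:conv} covers every isotropic code.
If $t=1$, then $F_{\tx}=F_{\no}=F_{\iso}$.
The last claim thus follows from $R^*_{\no,\iso}\le R^*_{\no}$,~\eqref{eq:order}, and Theorem~\ref{thm:csit}.
\end{IEEEproof}

\section{Conclusion}
We have shown that, for a regular fading density and at a point of growth of the outage probability, zero dispersion follows from a single observation: the noise shifts the outage threshold of the fade margin by an amount whose first two moments are $\bigO(1/n)$.
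The distribution of this shift plays no further role, which is why no central-limit theorem is needed.
The presence of CSIT changes only the convex set of covariances available to the encoder.

\appendices

\section{Auxiliary Lemmas Concerning the Fade Margin}\label{app:aux}

The differentiability of the fading density enters the proof only through the following lemma.

\begin{lemma}\label{lem:avg}
Let $\setQ$ be admissible and $R\in\mathcal I$.
Let $T$ be a real random variable whose conditional law given $\rH$ depends only on the eigenvalues of $\mP_0(\rH)$.
Suppose that $|\Ex[T\mid\rH]|+\Ex[T^2\mid\rH]\le\eta$ almost surely, where $\eta$ is a constant. Then
\begin{equation}
\big|\prob[s(\rH)<1+T]-F_{\setQ}(R)\big|\le c\,\eta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first choose coordinates $\bm V\in\mathbb{R}^d$ for the fading.
Under Condition~B, let $\bm V=\rH$ and $d=2tr$.
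Under Condition~A, let $\bm V$ list the ordered nonzero singular values of $\rH$, so that $d=k$.
In the latter case, $\setQ$ is invariant under unitary conjugation.
Hence, in both cases, $s$ and the eigenvalues of $\mP_0$ are functions of $\bm V$.
We claim that the pdf $f$ of $\bm V$ satisfies
\begin{equation}\label{eq:radial}
\|\bm v\|^d\big(f(\bm v)+\|\bm v\|\,\|\nabla f(\bm v)\|\big)\le c\qquad\text{whenever } 1/2\le s(\bm v)\le3/2 .
\end{equation}
Under Condition~B, this follows from~\eqref{eq:decay}.
Under Condition~A, $f(\bm v)$ is $2^kv_1\cdots v_k$ times the eigenvalue pdf at $(v_1^2,\dots,v_k^2)$, so $f$ is continuously differentiable on $\mathbb{R}^k_\ge\setminus\{\bm 0\}$.
Moreover, $C_{\setQ}(\mH_0)=R$ implies
\[
\log\big(1+\rho v_1^2/(ts)\big)\le R\le r\log\big(1+\rho v_1^2/s\big).
\]
This confines the vectors in~\eqref{eq:radial} to a fixed compact subset of $\mathbb{R}^k_\ge\setminus\{\bm 0\}$, and the claim follows.

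Next, let $\bar T=T$ if $|T|\le1/2$ and $\bar T=0$ otherwise. Since $|T-\bar T|\le2T^2$,
\begin{equation}\label{eq:trunc}
\prob[\bar T\ne T]\le4\eta,\qquad|\Ex[\bar T\mid\rH]|\le2\eta,\qquad\Ex[\bar T^2\mid\rH]\le\eta .
\end{equation}
It thus suffices to compare the events $\{s<1+\bar T\}$ and $\{s<1\}$.
By~\eqref{eq:scaling}, the conditional law of $\bar T$ given $\bm V=\bm v$ depends only on the direction $\bm\theta=\bm v/\|\bm v\|$; denote expectation under this law by $\Ex_{\bm\theta}$.
On a ray with $s(\bm\theta)=0$, both events are certain.
On any other ray, use $x=s(\bm v)=\|\bm v\|^2s(\bm\theta)$ as the radial coordinate.
Then $f(\bm v)\,d\bm v=g_{\bm\theta}(x)\,dx\,d\bm\theta$, where $d\bm\theta$ is the surface measure of the unit sphere and
\begin{equation}
g_{\bm\theta}(x)=\frac{\|\bm v\|^df(\bm v)}{2x},\qquad
g_{\bm\theta}'(x)=\frac{\|\bm v\|^d\big((d-2)f(\bm v)+\langle\bm v,\nabla f(\bm v)\rangle\big)}{4x^2}.
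\end{equation}
By~\eqref{eq:radial}, both functions are bounded by $c$ in absolute value on $[1/2,3/2]$.
Taylor's theorem and~\eqref{eq:trunc} now give
\begin{align}
\big|\prob[s<1+\bar T]-\prob[s<1]\big|
&\le\int_{s(\bm\theta)>0}\bigg|\Ex_{\bm\theta}\bigg[\int_1^{1+\bar T}g_{\bm\theta}(x)\,dx\bigg]\bigg|\,d\bm\theta\notag\\
&\le\int_{s(\bm\theta)>0}\Big(g_{\bm\theta}(1)\,\big|\Ex_{\bm\theta}[\bar T]\big|+c\,\Ex_{\bm\theta}[\bar T^2]\Big)\,d\bm\theta\le c\,\eta
\end{align}
because the sphere has finite measure.
\end{IEEEproof}

\begin{lemma}\label{lem:cont}
Let $l\in\{\tx,\iso\}$ under Condition~A, or $l\in\{\tx,\no,\iso\}$ under Condition~B.
Then $0<C^l_\epsilon<\infty$ and $F_l(C^l_\epsilon)=\epsilon$.
\end{lemma}
\begin{IEEEproof}
We have $F_{\tx}\le F_{\no}\le F_{\iso}$ and $\prob[\rH=0]=0$.
So the nondecreasing function $F_l$ tends to $0$ as $R\downarrow0$ and to $1$ as $R\to\infty$, and it suffices to prove that it is continuous on $(0,\infty)$.
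Let $\setQ$ be admissible. For $s>0$, the concavity of the logarithm gives
\[
C_{\setQ}(\mH)\ge\log\det(\mI+s\mH_0^\dagger\mQ_0\mH_0)=R+\sum_{i=1}^r\log\big(p_i+(1-p_i)s\big)\ge R+\kappa\log s .
\]
Let $0\le\delta\le1$. By~\eqref{eq:nondeg}, $C_{\setQ}(\mH)<R+\delta$ implies $s<1+c\delta$.
Lemma~\ref{lem:avg} with the constant $T=c\delta$ therefore yields $F_{\setQ}(R+\delta)\le F_{\setQ}(R)+c\delta$.
This bound is uniform in $\setQ$, so under Condition~B it also holds for $F_{\no}$.
Since $\mathcal I$ is arbitrary, $F_l$ is continuous.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ach} (Achievability Bound)}\label{app:ach}

\subsection{The Transmitted Codeword}
We show that, for every $\Phi$ with $\Phi^\dagger\Phi=\mI$, the codeword $\sqrt n\,\Phi\mQ_0(\rH)^{1/2}$ yields
\begin{equation}\label{eq:miss}
\prob\big[\sin^2\{\Phi,\rY\}>e^{-R}\big]\le F_{\setQ}(R)+c/n .
\end{equation}
Condition on $\rH=\mH$ with $s>0$, and put
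\[
\mU\define\sqrt{ns}\,\Phi,\qquad \mG\define\mQ_0^{1/2}\mH_0,\qquad \mK\define\mI+\mG\mG^\dagger .
\]
Then $\rY=\mU\mG+\rW$, $\det\mK=e^R$, and $\mP_0=(\mI+\mG^\dagger\mG)^{-1}=\mI-\mG^\dagger\mK^{-1}\mG$.
Completing the square in $\mU$ gives
\begin{equation}\label{eq:square}
\|\mU\|^2+\|\rY-\mU\mG\|^2=\tr(\rY\mP_0\rY^\dagger)+\big\|(\mU-\rY\mG^\dagger\mK^{-1})\mK^{1/2}\big\|^2 .
\end{equation}
The last term therefore equals $nst-n\Delta(\mP_0)$.
Multiplication by $\Pi^\perp_{\rY}$ on the left annihilates $\rY$ and does not increase the norm, so
\[
\tr\big(\mK^{1/2}\Phi^\dagger\Pi^\perp_{\rY}\Phi\mK^{1/2}\big)=\big\|\Pi^\perp_{\rY}\Phi\mK^{1/2}\big\|^2\le t-\Delta(\mP_0)/s .
\]
The matrix inside the trace is $t\times t$ and positive semidefinite.
The arithmetic--geometric mean inequality for its eigenvalues yields
\begin{equation}\label{eq:key-ach}
\big(e^{R}\sin^2\{\Phi,\rY\}\big)^{1/t}\le1-\frac{\Delta(\mP_0)}{st}.
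\end{equation}
Thus, $\Phi$ passes the test~\eqref{eq:test} whenever $\Delta(\mP_0)\ge0$.

Since $(\Phi\mG)^\dagger\Phi\mG=\mP_0^{-1}-\mI$, the matrix $\Phi\mG$ has singular values $\sqrt{1/p_i-1}$, and its right singular vectors diagonalize $\mP_0$.
Insert its singular value decomposition into~\eqref{eq:Delta}.
By the unitary invariance of $\rW$, we find that $\Delta(\mP_0)$ has the law of $\kappa\,(s+2\sqrt s\,G-N)$, where
\begin{equation}
G\define\frac1{\kappa\sqrt n}\sum_{i=1}^r\sqrt{p_i(1-p_i)}\,\operatorname{Re}W_{ii},\qquad
N\define\frac1{\kappa n}\sum_{i=1}^r(1-p_i)\sum_{l=1}^n|W_{li}|^2 .
\end{equation}
This quadratic in $\sqrt s$ is nonnegative if $s\ge1+T$, where
\begin{equation}
T\define\big(\sqrt{N+G^2}-G\big)^2-1=(N-1)+2G^2-2G\sqrt{N+G^2}.
\end{equation}
The law of $T$ depends only on $p_1,\dots,p_r$.
The variable $N$ has mean $1$ and variance at most $1/n$.
By~\eqref{eq:nondeg}, $G$ is a centered Gaussian variable of variance at most $c/n$.
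Replacing $\rW$ by $-\rW$ shows that $G\sqrt{N+G^2}$ has mean zero. Hence,
\[
\Ex[T]=2\Ex[G^2]\le \frac cn,\qquad
\Ex[T^2]\le3\Big(\frac1n+8\Ex[G^4]+4\sqrt{\Ex[G^4]\,\Ex[N^2]}\Big)\le\frac cn .
\]
If $s=0$, put $T=0$.
For every $\mH$, the conditional probability that $\Phi$ fails the test is then at most that of $\{s<1+T\}$.
Lemma~\ref{lem:avg} gives~\eqref{eq:miss}.

\subsection{An Independent Codeword}
This step reproduces the estimate at the beginning of~\cite[App.~V]{ydkp}.
Let $\rA\in\mathbb{C}^{n\times t}$ have independent $\mathcal{CN}(0,1)$ entries and columns $\bm A_1,\dots,\bm A_t$, and let $\Phi=\rA(\rA^\dagger\rA)^{-1/2}$.
For a fixed $\mY$ of rank $r$, Gram--Schmidt orthogonalization gives
\[
\sin^2\{\Phi,\mY\}=\frac{\det(\rA^\dagger\Pi^\perp_{\mY}\rA)}{\det(\rA^\dagger\rA)}=\prod_{i=1}^tB_i,\qquad
B_i\define\frac{\|\Pi^\perp_{[\mY,\bm A_1,\dots,\bm A_{i-1}]}\bm A_i\|^2}{\|\Pi^\perp_{[\bm A_1,\dots,\bm A_{i-1}]}\bm A_i\|^2}.
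\]
The two projections in $B_i$ have nested ranges, almost surely of dimensions $n-r-i+1$ and $n-i+1$.
Given the earlier columns, $B_i$ therefore has the law $\mathrm{Beta}(n-r-i+1,r)$. In particular, the $B_i$ are independent.
The pdf of $B_i$ on $(0,1)$ is
\[
\frac{(n-i)!}{(n-r-i)!\,(r-1)!}\,x^{n-r-i}(1-x)^{r-1}\le n^rx^{n-r-t}
\]
so that $\Ex[B_i^{-(n-r-t)}]\le n^r$. By Markov's inequality,
\begin{equation}\label{eq:false}
\prob\big[\sin^2\{\Phi,\mY\}\le e^{-R}\big]\le\beta\define n^{rt}e^{-(n-r-t)R}\le c\,n^{rt}e^{-nR}.
\end{equation}

\subsection{Expurgation}
Draw $\Phi_1,\dots,\Phi_{2M}$ independently from the law just described.
Let $\beta_j$ be the probability, given these matrices, that some index other than $j$ passes the test when $j$ is sent.
The output $\rY$ then has rank $r$ almost surely and is independent of $\{\Phi_{j'}\}_{j'\ne j}$, so $\Ex[\beta_j]\le2M\beta$ by~\eqref{eq:false}.
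Fix a realization for which the average of the $\beta_j$ is at most $2M\beta$, and keep $M$ indices with $\beta_j\le4M\beta$.
Discarding the others cannot increase any $\beta_j$.
Since~\eqref{eq:miss} holds for every $\Phi$, each remaining message has error probability at most $F_{\setQ}(R)+c/n+4M\beta$.
This proves~\eqref{eq:ach}.

\section{Proof of Theorem~\ref{thm:conv} (Converse Bound)}\label{app:conv}

\subsection{Change of Measure}
For $\mP\succ0$, consider the Gaussian pdf
\[
q_{\mP}(\mY)\define\pi^{-nr}(\det\mP)^n\exp\big(-\tr(\mY\mP\mY^\dagger)\big).
\]
The set $\mathcal P\define\{\mP:\frac12e^{-R}\mI\preceq\mP\preceq\mI\}$ is bounded in the space of Hermitian matrices, which has real dimension $r^2$.
It thus has a subset $\mathcal N$ of at most $c\,n^{r^2}$ points such that each $\mP\in\mathcal P$ is within distance $e^{-R}/(2n)$ of some $\mP'\in\mathcal N$.
For such a pair, $(1-1/n)\mP'\preceq\mP\preceq(1+1/n)\mP'$.
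Because $((n+1)/(n-1))^n\le9$, it follows that
\begin{equation}\label{eq:envelope}
q_{\mP}\le\bar q\define9^r\sum_{\mP'\in\mathcal N}q_{(1-1/n)\mP'}\quad\text{for all }\mP\in\mathcal P,\qquad\int\bar q\le c\,n^{r^2}.
\end{equation}

Fix a message $j$, and apply Definition~\ref{dfn:margin} to $\setQ_j$.
Given $\rH=\mH$, put
\[
\mX\define\mX_j(\mH),\qquad\mQ\define\mX^\dagger\mX/n,\qquad\mP\define(\mI+\mH^\dagger\mQ\mH)^{-1}
\]
and define the normalized information density
\begin{equation}\label{eq:density}
\imath\define\frac1n\log\frac{\pi^{-nr}e^{-\|\rY-\mX\mH\|^2}}{q_{\mP}(\rY)}=-\log\det\mP+\Delta(\mP).
\end{equation}
If $s<2$, then $\mP\in\mathcal P$.
Indeed, $\mP=\mI$ if $s=0$.
Otherwise, the eigenvalues of $\mI+\mH_0^\dagger\mQ\mH_0$ are at least $1$ and have product at most $e^R$, so $\mP^{-1}\preceq2(\mI+\mH_0^\dagger\mQ\mH_0)\preceq2e^R\mI$.

On the event $\mathcal E_j\define\{\imath\le R,\ s<2\}$, the conditional pdf of $\rY$ is therefore at most $e^{nR}\bar q$.
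Writing $\mathcal D_j(\mH)$ for the decoding set of message $j$, we obtain
\[
1-\epsilon\le1-\prob[\mathcal E_j\mid J=j]+e^{nR}\,\Ex\bigg[\int_{\mathcal D_j(\rH)}\bar q(\mY)\,d\mY\bigg].
\]
The decoding sets are disjoint. Averaging over $j$ and using~\eqref{eq:envelope}, we see that~\eqref{eq:conv} follows once we prove
\begin{equation}\label{eq:goal}
\prob[\mathcal E_j\mid J=j]\ge F_{\setQ_j}(R)-c/n .
\end{equation}
To do so, we condition on $J=j$ and on $\rH=\mH$ with $s>0$, and bound the two terms of~\eqref{eq:density} in turn.

\subsection{The Deterministic Term}
The matrix $\mQ_0$ attains $C_{\setQ_j}(\mH_0)$, and $\setQ_j$ is convex and contains $\mQ$.
So the derivative of the log-determinant at $\mQ_0$ in the direction $\mQ-\mQ_0$ is nonpositive:
\begin{equation}\label{eq:first-order}
\tr(\mP_0\mH_0^\dagger\mQ\mH_0)\le\tr(\mP_0\mH_0^\dagger\mQ_0\mH_0)=\kappa .
\end{equation}
At any $\mP'$ with $0\prec\mP'\preceq\mI$, the second derivative of $-\log\det$ in a Hermitian direction $\mE$ is $\|(\mP')^{-1/2}\mE(\mP')^{-1/2}\|^2\ge\|\mE\|^2$.
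Taylor's theorem on the segment from $\mP$ to $\mP_0$ thus gives
\[
R=-\log\det\mP_0\ge-\log\det\mP-\big(\tr(\mP^{-1}\mP_0)-r\big)+\tfrac12\|\mP-\mP_0\|^2 .
\]
Since $\mP^{-1}=\mI+s\mH_0^\dagger\mQ\mH_0$, the inequality~\eqref{eq:first-order} implies $\tr(\mP^{-1}\mP_0)-r\le\kappa(s-1)$. Hence,
\begin{equation}\label{eq:loss}
-\log\det\mP\le R+\kappa(s-1)-\tfrac12\|\mP-\mP_0\|^2 .
\end{equation}

\subsection{The Noise Term}
Because $\mH^\dagger\mQ\mH=\mP^{-1}-\mI$, the first term in~\eqref{eq:Delta} is $\tr(\mI-\mP)$.
The second is a centered Gaussian variable of variance $2\|\mX\mH\mP\|^2/n^2=\sigma^2(\mP)/n$.
We write it as $\sigma(\mP)Z/\sqrt n$ with $Z$ standard normal; if $\sigma(\mP)=0$, we take $Z$ independent of $\rW$.
For the third term, choose an orthogonal projection $\Pi$ of rank $n-t$ with $\Pi\mX=0$, and put $\rS\define\rW^\dagger\Pi\rW/n\preceq\rW^\dagger\rW/n$. Then
\begin{equation}
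\Delta(\mP)\le\xi(\mP),\qquad\text{where}\quad\xi(\mP')\define\tr\big((\mI-\mP')(\mI-\rS)\big)+\sigma(\mP')\frac{Z}{\sqrt n}.
\end{equation}
The Gaussian term depends on $\rW$ only through $(\mI-\Pi)\rW$, so $Z$ and $\rS$ are independent.
Moreover, $n\rS$ is distributed as a sum of $n-t$ independent matrices $\bm W\bm W^\dagger$ with $\bm W\sim\mathcal{CN}(\bm 0,\mI)$ in $\mathbb{C}^r$.
The law of $(Z,\rS)$ therefore depends on neither $\mH$ nor $\mX$.

We now replace $\mP$ by $\mP_0$ in $\xi$.
Since $-\mI\preceq\mI-\mP-\mP_0\preceq\mI$,
\[
|\sigma(\mP)-\sigma(\mP_0)|=\frac{2\,\big|\tr\big((\mP-\mP_0)(\mI-\mP-\mP_0)\big)\big|}{\sigma(\mP)+\sigma(\mP_0)}\le\frac{2\sqrt r}{\sigma(\mP_0)}\,\|\mP-\mP_0\| .
\]
Consequently,
\begin{equation}\label{eq:gain}
\xi(\mP)-\xi(\mP_0)\le L\,\|\mP-\mP_0\|\le\tfrac12L^2+\tfrac12\|\mP-\mP_0\|^2,\qquad
L\define\|\mI-\rS\|+\frac{2\sqrt r\,|Z|}{\sigma(\mP_0)\sqrt n}.
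\end{equation}
When~\eqref{eq:loss} and~\eqref{eq:gain} are added, the terms in $\|\mP-\mP_0\|^2$ cancel, and the covariance chosen by the encoder disappears:
\begin{equation}\label{eq:key-conv}
\imath\le R+\kappa\,(s-1-T'),\qquad T'\define-\frac{\xi(\mP_0)+L^2/2}{\kappa}.
\end{equation}

\subsection{Proof of~\eqref{eq:goal}}
Let $T\define\min\{T',1\}$. By~\eqref{eq:key-conv}, the event $\{s<1+T\}$ is contained in $\mathcal E_j$.
The law of $\rS$ is invariant under unitary conjugation, so the law of $T$ depends only on the eigenvalues of $\mP_0$.

It remains to bound two moments.
The representation of $n\rS$ as a sum of independent matrices gives $\Ex[\rS]=(1-t/n)\mI$ and $\Ex[\|\mI-\rS\|^4]\le c/n^2$.
Together with~\eqref{eq:nondeg}, this yields
\[
\Ex[\xi(\mP_0)]=\kappa t/n,\qquad|\xi(\mP_0)|\le cL,\qquad\Ex[L^4]\le c/n^2 .
\]
Hence $|\Ex[T']|+\Ex[(T')^2]\le c/n$.
Since $|T|\le|T'|$ and $|T-T'|\le(T')^2$, we also have $|\Ex[T]|+\Ex[T^2]\le c/n$.

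Finally, if $s=0$, then $\mX\mH=0$ and $\imath=0$, so $\mathcal E_j$ is certain and we may put $T=0$.
For every $\mH$, the conditional probability of $\mathcal E_j$ is thus at least that of $\{s<1+T\}$.
Lemma~\ref{lem:avg} gives~\eqref{eq:goal}, which completes the proof.

\end{document}
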